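\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PRA}{\mathbb{P}_{\mathrm{RA}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\st}{\operatorname{st}}

\begin{document}

\title{\bf Uncomputable Discount Factors and Sharp Worst-Case Bounds for Reach-Avoid Barrier Certificates under Uniform Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent converse theorem provides a barrier certificate, for some discount factor $\gamma<1$, when a reach-avoid specification for a continuous stochastic system holds with a margin on a compact initial set. It does not say how close to one $\gamma$ must be. We study this question for discrete-time systems with a bounded safe set and additive noise that is uniform on a ball. First, in every dimension $n\ge4$ there is no computable answer. We construct a one-parameter family of polynomial contractions, with fixed noise and fixed balls as safe, target and initial sets, in which the reach-avoid probability is either $0$ or $1$ and it is undecidable which. Hence neither $1/(1-\gamma)$ nor the degree of a certificate has a computable bound. Second, an explicit bound does exist in terms of the distance $\eta$ from the noise amplitude down to a discrete set of critical amplitudes. For Lipschitz drifts, under a volume condition on the target and unsafe sets, $\log\frac1{1-\gamma}=O(\eta^{-(n+1)/2}\log\frac1\eta)$ suffices when the margin and the other constants are fixed. This order is optimal in the worst case in every dimension.
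\end{abstract}

\section{Introduction}
A reach-avoid specification asks that a stochastic system reach a target, without first leaving a safe set, with probability at least $\epsilon$. Barrier certificates reduce such specifications to one-step inequalities, which can be searched for by sum-of-squares programming \cite{prajna,xue21}. Converse theorems are meant to explain what a failed search means. Xue \cite{xue24} proved a converse theorem for a single initial state. Xue and Ong \cite{xueong} extended it to compact initial sets by showing that one discount factor $\gamma<1$ serves all initial states. Xue \cite{xue26} then obtained polynomial certificates and a complete sum-of-squares hierarchy when the transitions are uniformly absolutely continuous.

These results are qualitative, whereas an actual search fixes $\gamma$ and a degree. In the experiments of \cite{xueong}, specifications that are not certified with $\gamma=0.9$ are certified with $\gamma=0.999$. To conclude anything from infeasibility, one has to know when to stop increasing $\gamma$. So the question is whether the common discount factor can be bounded in terms of the problem data and the probability margin.

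Full-dimensional additive noise on a bounded domain looks like the most favorable case. Such noise blurs every digit of the state below its own scale, and it is known to remove noncomputability from several long-run problems \cite{bgr}. We show that the question nevertheless has a negative answer there, even for arbitrarily small polynomial perturbations of an i.i.d.\ sequence. The reason is that trajectories near the boundary of the reachable set must use nearly extremal disturbances, and along these trajectories the system computes exactly. They are very unlikely, but over an infinite horizon they eventually occur. We then identify one additional parameter that does control the discount factor, and find the exact worst-case order of growth.

The contributions, all for additive noise uniform on a ball, are as follows.
\begin{enumerate}
\item In every dimension $n\ge4$, it is undecidable whether a polynomial contraction of fixed degree has reach-avoid probability $0$ or $1$ (Theorem~\ref{thm:undec}). There is thus no computable bound on $1/(1-\gamma)$, on the auxiliary function of \cite{xue21}, or on the degree of a certificate. Also, no sound effective proof system is complete for refuting specifications (Corollary~\ref{cor:undec}).
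\item For Lipschitz drifts on a bounded safe set, under a volume condition on the target and unsafe sets, we give an explicit common discount factor in terms of the margin and the distance $\eta$ to the nearest smaller critical amplitude (Theorem~\ref{thm:upper}). In this class the auxiliary-function condition is necessary without any margin.
\item The resulting order $\log\frac1{1-\gamma}\asymp\eta^{-(n+1)/2}\log\frac1\eta$ is attained in every dimension $n\ge1$, by polynomial drifts with a fixed Lipschitz constant and a degree that depends on $\eta$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection*{Related Work}
The idea that perturbations make verification easier goes back at least to \cite{franzle,asarin}. The closest work is by Braverman, Grigo and Rojas \cite{bgr}, who use the same noise model as we do. They compute the ergodic measures for all but countably many amplitudes, using the fact that the number of ergodic measures is monotone in the amplitude. Our critical amplitudes adapt that idea. Tkachev and Abate \cite{tkachev} relate the convergence of finite-horizon approximations to absorbing sets, with error bounds in terms of finite-horizon exit probabilities. Escape times near bifurcations of systems with bounded noise are studied in \cite{zmarrou}. That the constant in Theorem~\ref{thm:upper} can be taken finite follows from classical Doeblin theory \cite[Ch.~V]{doob}. Our contribution is its explicit and optimal order.

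\noindent\textbf{Undecidability in Stochastic Models.} Bouyer et al.\ \cite{bouyer} prove that probability $0$ cannot be told from probability $1$ for stochastic hybrid systems with random delays. Their systems have discrete locations and guards, and the randomness is in the timing. Ours have one polynomial mode, and the whole state is perturbed at every step. Dube \cite{dube} used Post's correspondence problem to prove undecidability results for attractors of iterated function systems. We encode the same problem in a family of contractions. The new step is to embed this family in the boundary of the reachable set of a single noisy map.

\medskip
Throughout, $|\cdot|$ is the Euclidean norm, $B(x,r)$ is an open ball, $\vol$ is Lebesgue measure, $\|\cdot\|_\infty$ is the supremum norm, and $e_n$ is the last coordinate vector.

\section{Preliminaries}
This section fixes the system class, recalls the two barrier-like conditions, and relates both of them to finite-horizon probabilities.

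\subsection{Stochastic Systems}
We consider
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,\theta_k):=g(x_k)+\sigma\theta_k,
\end{equation}
where $g:\R^n\to\R^n$ is a Borel \emph{drift}, $\sigma>0$ is the \emph{amplitude}, and the $\theta_k$ are independent and uniform on $\Theta=\overline{B(0,1)}$. We write $\PP_x$ and $\E_x$ when $x_0=x$. The safe set $\X$ and the target $\X_r\subseteq\X$ are Borel. Put $\CC=\X\setminus\X_r$, and let $\X_0\subseteq\CC$ be the initial set.

Let $\zeta$ be the first time at which $x_k\notin\CC$. Set $\tau=\zeta$ if $\zeta<\infty$ and $x_\zeta\in\X_r$, and $\tau=\infty$ otherwise. With $\gamma^\infty=0$, define
\[
\PRA(x)=\PP_x(\tau<\infty),\qquad \widetilde V_\gamma(x)=\E_x[\gamma^\tau].
\]
Given $\epsilon\in(0,1)$, the specification is $\PRA\ge\epsilon$ on $\X_0$. Both of our constructions use the fixed data
\begin{equation}\label{eq:std}
\sigma=1,\qquad \X=B(0,4),\qquad \X_r=B(2e_n,1),\qquad \X_0=\overline{B(0,1/2)}.
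\end{equation}

\subsection{Barrier-Like Conditions}
Both conditions in \cite{xueong} require a function $v$ with
\begin{equation}\label{eq:bd}
v\ge\epsilon\ \text{on }\X_0,\qquad v\le1\ \text{on }\X_r,\qquad v\le0\ \text{on }\R^n\setminus\X.
\end{equation}
A \emph{discounted certificate} is a pair $(v,\gamma)$, with $\gamma\in(0,1)$ and $v$ bounded on $\X$, that satisfies \eqref{eq:bd} and
\begin{equation}\label{eq:disc}
v(x)\le\gamma\,\E_\theta[v(f(x,\theta))],\qquad x\in\CC.
\end{equation}
An \emph{auxiliary certificate} is a pair $(v,w)$, with $w$ bounded, that satisfies \eqref{eq:bd} and
\begin{equation}\label{eq:aux}
v(x)\le\E_\theta[v(f(x,\theta))],\qquad v(x)\le\E_\theta[w(f(x,\theta))]-w(x),\qquad x\in\CC.
\end{equation}
All functions are Borel. We may take $v$ bounded on $\R^n$. Indeed, in \eqref{eq:disc} it can be reset to $0$ outside $\X$. In \eqref{eq:aux} it is bounded above and can be replaced by $\max\{v,-2\|w\|_\infty\}$.

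\subsection{The Cost of a Certificate}
The \emph{cost} of a certificate is $W=1/(1-\gamma)$ in the discounted case and $W=2\|w\|_\infty$ in the auxiliary case. It plays the role of a time horizon.

\begin{lemma}\label{lem:cost}
If a certificate of either kind has cost $W$, then $\PP_x(\tau\le k)\ge\epsilon-W/k$ for all $x\in\X_0$ and $k\ge1$. In particular, the specification holds.
\end{lemma}
\begin{proof}
Iterating \eqref{eq:disc} gives $v(x)\le\E_x[\gamma^{l\wedge\zeta}v(x_{l\wedge\zeta})]\le\widetilde V_\gamma(x)+\gamma^l\|v\|_\infty$ for every $l$. Hence $\epsilon\le\widetilde V_\gamma(x)\le\PP_x(\tau\le k)+\gamma^k$. The claim follows because $k\gamma^k\le\sum_{l<k}\gamma^l\le W$.

Under \eqref{eq:aux}, for $0\le l<k$,
\begin{align*}
\epsilon\le\E_x[v(x_{l\wedge\zeta})]&\le\PP_x(\tau\le k)+\E_x[v(x_l)1_{\{\zeta>l\}}]\\
&\le\PP_x(\tau\le k)+\E_x[w(x_{(l+1)\wedge\zeta})-w(x_{l\wedge\zeta})].
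\end{align*}
Averaging over $l$, the last terms telescope to at most $W/k$.
\end{proof}

\section{Uncomputability of the Uniform Discount Factor}\label{sec:undec}
In this section $n\ge4$ and the data are those in \eqref{eq:std}. We write $x=(y,c,z)\in\R^{n-2}\times\R\times\R$, and split $\theta$ and $g$ in the same way. The first two coordinates of $y$ store two words, and $c$ selects an instruction. The height $z$ keeps a record of past errors: any error in $y$ or $c$ lowers it. The target can be reached only from a state that is high enough to rule out any error that matters.

\subsection{Encoding Words by Contractions}
For a nonempty word $\alpha=a_1\cdots a_l$ over $\{1,2\}$, let $|\alpha|=l$ and $[\alpha]=\sum_i a_i2^{l-i}$. The map $\alpha\mapsto[\alpha]$ is a bijection onto the positive integers. We use the following form of the undecidability of the modified Post correspondence problem.

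\begin{fact}[{\cite[Sec.~8.5]{hu}}]\label{fact:pcp}
There are nonempty words $\alpha_0,\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m$ over $\{1,2\}$ with the following property. Let $J$ be the set of integers $[\beta_0]$ such that
\begin{equation}\label{eq:pcp}
\alpha_0\alpha_{i_1}\cdots\alpha_{i_k}=\beta_0\beta_{i_1}\cdots\beta_{i_k}
\end{equation}
for some $k\ge0$ and $i_1,\dots,i_k\in\{1,\dots,m\}$. Then $J$ is recursively enumerable and undecidable.
\end{fact}

This is the textbook reduction, applied to a fixed universal machine and followed by a binary block code. In that reduction the input enters only through $\beta_0$, and an accepting computation yields a solution that uses the first pair only at the start.

Let $\lambda\in(0,1/3]$ be a rational number, to be chosen small. Put
\[
h_\alpha(t)=\lambda^{[\alpha]}\,t^{2^{|\alpha|}}.
\]
Then $h_\beta(\lambda^{[\alpha]})=\lambda^{[\alpha\beta]}$. For a positive integer $j=[\beta_0]$, define maps of $\R^{n-2}$, indexed by the \emph{instructions} $0,1,\dots,m,*$:
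\begin{align*}
F_0(y)&=(\lambda^{[\alpha_0]},\lambda^j,0,\dots,0),\\
F_i(y)&=(h_{\alpha_i}(y_1),h_{\beta_i}(y_2),0,\dots,0)\quad(1\le i\le m),\qquad F_*(y)=0.
\end{align*}
We also write $F_0$ for the value of this constant map. Let $\mathcal A$ be the closure of the set consisting of $0$ and all points $F_{i_k}\circ\dots\circ F_{i_1}(F_0)$ with $k\ge0$ and $i_1,\dots,i_k\in\{1,\dots,m\}$. It is a compact subset of the unit ball, and every $F_i$ maps it into itself.

Define
\[
\varphi(y)=y_1y_2-(y_1-y_2)^2.
\]
If $y_1=y_2>0$, then $\varphi(y)>0$. If $y_1$ and $y_2$ are distinct integer powers of $\lambda$, then $\varphi(y)<0$, because $t<(1-t)^2$ for $0<t\le1/3$. Therefore
\begin{equation}\label{eq:test}
\begin{aligned}
j\in J&\ \Longrightarrow\ \varphi\bigl(F_{i_k}\circ\dots\circ F_{i_1}(F_0)\bigr)>0\ \text{ for a solution of \eqref{eq:pcp}},\\
j\notin J&\ \Longrightarrow\ \varphi\le0\ \text{ on }\mathcal A.
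\end{aligned}
\end{equation}

\subsection{Construction of the Drift}
Let $\chi(c)=\sqrt{1-c^2}$. For $\theta\in\Theta$ we have $|\theta_y|^2\le\chi(\theta_c)^2-\theta_z^2$, and so
\begin{equation}\label{eq:cap}
|\theta_c|\le1,\qquad \chi(\theta_c)-\theta_z\ge\tfrac12|\theta_y|^2.
\end{equation}
For each instruction $i$, choose a different rational $c_i\in(0,1)$ such that $z_i=\chi(c_i)$ is rational. Let $t_i=(0,c_i,z_i)\in\Theta$. Let $\ell_i$ be the Lagrange polynomials of the nodes $c_i$, and let $\omega(c)=\prod_i(c-c_i)$.

We need a polynomial $Q$ with rational coefficients such that
\begin{equation}\label{eq:Q}
Q(c_i)=z_i\ \text{ for all }i,\qquad Q\ge\chi+\omega^2\ \text{ on }[-1,1].
\end{equation}
Let $Q_0$ be the Hermite interpolant of the rational values $\chi(c_i)=z_i$ and $\chi'(c_i)=-c_i/z_i$. The function $(\chi-Q_0)/\omega^2$ extends continuously to $[-1,1]$, so it is bounded by an integer $K_0$. Then $Q=Q_0+(K_0+1)\omega^2$ satisfies \eqref{eq:Q}.

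Define the \emph{depth} $d(x)=Q(c)-z$ and the drift
\begin{equation}\label{eq:drift}
g_j(x)=\Bigl(\ \sum_i\ell_i(c)F_i(y),\ \ 0,\ \ -\lambda\,d(x)+\lambda^2\ell_*(c)^2\varphi(y)^3\ \Bigr).
\end{equation}
The integer $j$ enters only through the term $\lambda^j\ell_0(c)$ in the second coordinate. Thus $g_j=G_0+\lambda^jG_1$ for polynomial maps $G_0,G_1$ that do not depend on $j$.

Below, $K$ denotes constants that are independent of $\lambda$ and $j$ and may change from line to line. The maps $F_i$ and $g_j$ have fixed degree, and their coefficients are at most $K\lambda$ in absolute value. Hence on the closed ball of radius $4$ they are bounded by $K\lambda$ and are $K\lambda$-Lipschitz. We take $\lambda$ so small that $|g_j|\le1$ on $\overline\X$. Then $f(\overline\X,\Theta)\subseteq\X$.

\begin{lemma}\label{lem:no}
For all sufficiently small $\lambda$ and all $j\notin J$, the set
\[
\mathcal I=\bigl\{x\in\X:\ |c|\le1,\ \ \dist(y,\mathcal A)^2\le4(\chi(c)-z)\bigr\}
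\]
contains $\X_0$, is disjoint from $\X_r$, and satisfies $f(\mathcal I,\Theta)\subseteq\mathcal I$.
\end{lemma}
\begin{proof}
Since $0\in\mathcal A$, \eqref{eq:cap} gives $\X_0\subseteq\Theta\subseteq\mathcal I$. On $\mathcal I$ we have $z\le1$, whereas $z>1$ on $\X_r$.

Fix $x\in\mathcal I$ and write $d=d(x)$ and $g=g_j(x)$. Let $a$ be a point of $\mathcal A$ nearest to $y$, and let $c_i$ be a node nearest to $c$. By \eqref{eq:Q},
\[
d\ge\omega(c)^2+\tfrac14|y-a|^2.
\]
For $l\ne i$ we have $|c-c_l|\ge|c_i-c_l|/2$, so $|c-c_i|\le K|\omega(c)|$. Thus
\begin{equation}\label{eq:err}
|y-a|+|c-c_i|\le K\sqrt d.
\end{equation}
Since $\sum_l\ell_l(c_i)F_l(a)=F_i(a)$, the Lipschitz bounds and \eqref{eq:err} give $|g_y-F_i(a)|\le K\lambda\sqrt d$.

By \eqref{eq:test}, $\varphi(a)\le0$, so $\varphi(y)\le K\sqrt d$. As $\varphi$ is bounded on $\{|y|\le4\}$, it follows that $\varphi(y)^3\le Kd$. Hence $g_z\le-\lambda d+K\lambda^2d$. For small $\lambda$, uniformly in $j$ and $x$, we obtain
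\begin{equation}\label{eq:step}
|g_y-F_i(a)|^2\le\lambda d,\qquad g_z\le-\tfrac12\lambda d.
\end{equation}

Now let $(y',c',z')=g+\theta$ with $\theta\in\Theta$. This point lies in $\X$, and $c'=\theta_c\in[-1,1]$. Using $F_i(a)\in\mathcal A$, \eqref{eq:cap} and \eqref{eq:step},
\[
\dist(y',\mathcal A)^2\le2|\theta_y|^2+2\lambda d\le4\bigl(\chi(\theta_c)-\theta_z\bigr)-4g_z=4\bigl(\chi(c')-z'\bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:yes}
If $j\in J$, then $\PRA=1$ on $\X$.
\end{lemma}
\begin{proof}
A state $(y,c_i,z_i)$ has depth zero. If $i\ne*$, the disturbance $t_l$ sends it to $(F_i(y),c_l,z_l)$.

Take a solution of \eqref{eq:pcp} and start from $x^\circ=(F_0,c_0,z_0)$. The disturbances $t_{i_1},\dots,t_{i_k},t_*$ lead to a state $(y^*,c_*,z_*)$, and $\varphi(y^*)>0$ by \eqref{eq:test}. The disturbance $e_n$ then leads to $(1+\lambda^2\varphi(y^*)^3)e_n$. This point is in $\X_r$, because $|g_j|\le1$ implies $0<\lambda^2\varphi(y^*)^3\le1$. By continuity, the same disturbances send a neighborhood of $x^\circ$ into $\X_r$.

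Next, apply $t_0$ repeatedly from any $x\in\overline\X$. After two steps we have $(y,c)=(F_0,c_0)$, and each further step multiplies $z-z_0$ by $\lambda$. So the state converges to $x^\circ$, uniformly in $x$.

Hence one finite disturbance sequence, of some length $l$, sends all of $\overline\X$ into $\X_r$. Since $\overline\X$ is compact and $\X_r$ is open, so does every sequence in a neighborhood of it in $\Theta^l$. This neighborhood has positive probability. Almost surely, one of the successive blocks of $l$ disturbances falls in it. As the trajectory never leaves $\X$, we get $\tau<\infty$.
\end{proof}

\subsection{Undecidability and Its Consequences}
\begin{theorem}[Undecidability under Nondegenerate Noise]\label{thm:undec}
Let $n\ge4$ and $\mu>0$, and take the data \eqref{eq:std}. There are a rational $\lambda\in(0,1)$, polynomial maps $G_0,G_1$ with rational coefficients, and a recursively enumerable undecidable set $J$ such that the drifts $g_j=G_0+\lambda^jG_1$, $j\ge1$, have the following properties.
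\begin{enumerate}
\item On $\overline\X$, the drift $g_j$ is bounded by $\mu$ and is $\mu$-Lipschitz. No trajectory leaves $\X$.
\item If $j\in J$, then $\PRA=1$ on $\X_0$.
\item If $j\notin J$, then no disturbance sequence leads from $\X_0$ to $\X_r$. In particular, $\PRA=0$ on $\X_0$.
\end{enumerate}
Thus no algorithm approximates $\inf_{\X_0}\PRA$ on this family with error less than $1/2$.
\end{theorem}
\begin{proof}
Use \eqref{eq:drift}, with $\lambda$ so small that Lemma~\ref{lem:no} applies and $K\lambda\le\min\{\mu,1\}$. The claims follow from Fact~\ref{fact:pcp} and Lemmas~\ref{lem:no} and~\ref{lem:yes}.
\end{proof}

For $j\in J$, the hypotheses of the converse theorems in \cite{xueong,xue26} hold with the largest possible margin. Certificates therefore exist, but their size cannot be predicted.

\begin{corollary}\label{cor:undec}
Fix $\epsilon\in(0,1)$ and the family of Theorem~\ref{thm:undec}. Let $b$ be any total computable function on the positive integers.
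\begin{enumerate}
\item For some $j\in J$, every certificate of either kind has cost greater than $b(j)$.
\item For some $j\in J$, there is no certificate of either kind consisting of polynomials of degree at most $b(j)$. This holds with $\gamma$ unrestricted and with the conditions imposed on $\X$ only.
\item No sound proof system with a recursively enumerable set of theorems proves $\inf_{\X_0}\PRA<\epsilon$ for all $j\notin J$.
\end{enumerate}
\end{corollary}
\begin{proof}
We show that the failure of any item would make $J$ decidable. We use the decidability of the first-order theory of the reals \cite{tarski}.

1) Suppose that every $j\in J$ has a certificate of cost at most $b(j)$, and take $k>b(j)/\epsilon$. By Lemma~\ref{lem:cost} and Theorem~\ref{thm:undec}, $j\in J$ if and only if at most $k$ disturbances can lead from $0$ to $\X_r$. This is a first-order sentence.

2) The moments of $\theta$ are computable rational numbers. So the existence of $\gamma$ and of polynomials of degree at most $b(j)$ satisfying the conditions on $\X$ is a first-order sentence. Since $\X$ is invariant, extending these polynomials by zero outside $\X$ gives a certificate. By Lemma~\ref{lem:cost}, the sentence is false for $j\notin J$. If it were true for all $j\in J$, it would decide $J$.

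3) Such a system would enumerate the complement of $J$.
\end{proof}

The third item applies to every class of finitely described certificates with a sound algorithmic checker, including piecewise polynomial and neural ones. If $\X_r$ is read as an unsafe set, it also rules out a complete effective proof system for probabilistic safety.

\begin{remark}
Lemmas~\ref{lem:no} and~\ref{lem:yes} use only the support of the noise, so Theorem~\ref{thm:undec} holds for every law with support $\Theta$. The construction also covers noise uniform on the cube $[-1,1]^4$. Use the coordinates $y=\frac14(x_1-x_3,x_2-x_3)$, $c=x_4$ and $z=\frac13(x_1+x_2+x_3)$, and take $\chi\equiv1$. In these coordinates the cube lies in $B(0,2)$ and contains all points $(0,c,1)$ with $|c|\le1$. Its points satisfy \eqref{eq:cap}, as do those of $\X_0$. The two proofs are then unchanged, and the sets in \eqref{eq:std} are ellipsoids in the original coordinates.
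\end{remark}

\section{An Explicit Uniform Discount Factor}\label{sec:upper}
By Corollary~\ref{cor:undec}, any explicit bound on the cost must involve information that cannot be computed from the data. In this section we show that one number is enough. We first define critical amplitudes. We then show that slack in the amplitude allows every path to be shortened, and deduce a bound on the absorption time. Here $n\ge1$ is arbitrary.

\begin{assumption}\label{ass}
There are constants $R\ge\sigma$, $L\ge0$ and $\kappa\in(0,1]$ such that:
\begin{enumerate}
\item $\X\subseteq B(0,R)$;
\item $g$ is $L$-Lipschitz on $\CC$;
\item $\vol(B(x,r)\setminus\CC)\ge\kappa\vol(B(x,r))$ for all $x\notin\CC$ and $0<r\le R$.
\end{enumerate}
\end{assumption}

The last item excludes target or unsafe regions that are arbitrarily thin. The sets in \eqref{eq:std} satisfy it with $R=4$ and $\kappa=4^{-n}$.

\subsection{Critical Amplitudes}
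Let $s>0$. An \emph{$s$-path} of length $l\ge1$ is a sequence $x_0,\dots,x_l$ such that $x_k\in\CC$ and $|x_{k+1}-g(x_k)|<s$ for all $k<l$. An \emph{$s$-trap} is a nonempty open set $T\subseteq\CC$ such that $B(g(x),s)\subseteq T$ for all $x\in T$.

For $x\in\CC$, let $\mathcal R_s(x)$ be the set of endpoints of $s$-paths from $x$. This set is open and nonempty. It is contained in every $s$-trap that contains $x$, and it is itself an $s$-trap if it is contained in $\CC$.

Let $\nu(s)$ be the largest number of pairwise disjoint $s$-traps. We call $s$ \emph{critical} if $\nu(s')<\nu(s)$ for all $s'>s$. We say that $\sigma$ has \emph{clearance} $\eta$ if $0<\eta\le\sigma/2$ and $[\sigma-\eta,\sigma)$ contains no critical amplitude.

\begin{lemma}\label{lem:crit}
Under Assumption~\ref{ass}, at most $(R/s)^n$ critical amplitudes lie in $[s,\infty)$. In particular, $\sigma$ has some positive clearance. If $\sigma$ has clearance $\eta$, then $\nu(\sigma-\eta)=\nu(\sigma)$.
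\end{lemma}
\begin{proof}
A trap remains a trap when $s$ decreases, so $\nu$ is nonincreasing. An $s$-trap contains a ball of radius $s$, so $\nu(s)\le(R/s)^n$. This proves the first two claims.

We next show that $\nu$ is left-continuous. Let $s_l\uparrow s$, and suppose that for each $l$ there are disjoint $s_l$-traps $T_1^l,\dots,T_q^l$. Each $T_i^l$ contains a ball $B(o_i^l,s_l)$. Along a subsequence, $o_i^l\to o_i$ for all $i$. For large $l$ we then have $o_i\in T_i^l$, so the sets $\mathcal R_{s_l}(o_i)$, $i=1,\dots,q$, are disjoint subsets of $\CC$. They increase to $\mathcal R_s(o_i)$, because a path is defined by finitely many strict inequalities. The sets $\mathcal R_s(o_i)$ are therefore disjoint $s$-traps, and $\nu(s)\ge q$.

At a noncritical point, $\nu$ is also right-continuous. So if $\sigma$ has clearance $\eta$, the restriction of $\nu$ to $[\sigma-\eta,\sigma]$ is continuous and integer-valued, hence constant.
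\end{proof}

\subsection{Short Paths and Absorption Times}
For $0<\eta\le\sigma/2$, define
\begin{equation}\label{eq:H}
N=\Bigl\lfloor6\Bigl(\frac{13R}\sigma\Bigr)^n\Bigl(\frac\sigma\eta\Bigr)^{(n+1)/2}\Bigr\rfloor,\qquad
H=\frac N\kappa\Bigl(\frac{2(L+1)\sigma}\eta\Bigr)^{nN}.
\end{equation}
A packing argument would prove the next lemma with a length of order $\eta^{-n}$. The curvature of the ball lets us work at scale $\sqrt\eta$ instead, as in the approximation of convex bodies \cite{dudley}.

\begin{lemma}\label{lem:short}
Under Assumption~\ref{ass}, the endpoints of any $(\sigma-\eta)$-path are joined by a $(\sigma-\eta/2)$-path of length at most $N-1$.
\end{lemma}
\begin{proof}
Put $s=\sigma-\eta$, and let $x_0,\dots,x_l$ be an $s$-path. Set $k_0=0$. While $k_i<l$, let $k_{i+1}$ be the largest $k\le l$ with $|x_k-g(x_{k_i})|<s+\eta/2$. Then $k_{i+1}>k_i$, so the process stops at some $k_q=l$. The points $x_{k_i}$ form an $(s+\eta/2)$-path of length $q$.

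For $0\le i\le q-2$, put $a_i=g(x_{k_i})$ and $b_i=x_{k_i+1}\in\CC$. If $j<i$, then $k_i+1>k_{j+1}$. By the maximality of $k_{j+1}$,
\begin{equation}\label{eq:ladder}
|b_i-a_i|<s,\qquad |b_i-a_j|\ge s+\eta/2\quad(j<i).
\end{equation}
The midpoints $m_i=(a_i+b_i)/2$ lie in $B(0,3R/2)$. Cover this ball by closed balls of radius $\rho=\sqrt{\sigma\eta}/4$. The number needed is at most $(1+3R/\rho)^n\le(13R/\sqrt{\sigma\eta})^n$.

Fix one covering ball, with center $o$, and consider the indices $i$ for which $m_i$ lies in it. Put
\[
P_i=|b_i-o|^2-|a_i-o|^2=2\langle m_i-o,\,b_i-a_i\rangle.
\]
Then $|P_i|\le2\rho\sigma$. The parallelogram law gives $|a_i-o|^2+|b_i-o|^2\le2\rho^2+s^2/2$. For two such indices $j<i$, \eqref{eq:ladder} therefore yields
\[
(s+\eta/2)^2\le2|b_i-o|^2+2|a_j-o|^2\le4\rho^2+s^2+P_i-P_j.
\]
Since $s\ge\sigma/2$, we obtain $P_i-P_j\ge s\eta-4\rho^2\ge\sigma\eta/4$. So there are at most $1+16\rho/\eta\le5\sqrt{\sigma/\eta}$ such indices.

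Summing over the cover gives $q-1\le5A$, where $A=(13R/\sigma)^n(\sigma/\eta)^{(n+1)/2}\ge13$. Hence $q+1\le6A$, and $q\le N-1$.
\end{proof}

\begin{lemma}\label{lem:absorb}
Suppose that Assumption~\ref{ass} holds and $\sigma$ has clearance $\eta$. Let $T$ be a union of $\nu(\sigma)$ disjoint $\sigma$-traps, which is empty if $\nu(\sigma)=0$. Then, from any state, the expected time to enter $D=T\cup(\R^n\setminus\CC)$ is at most $H$.
\end{lemma}
\begin{proof}
Let $x\notin D$. If $\mathcal R_{\sigma-\eta}(x)$ did not meet $D$, it would be a $(\sigma-\eta)$-trap disjoint from $T$. This would give $\nu(\sigma-\eta)>\nu(\sigma)$, contrary to Lemma~\ref{lem:crit}. By Lemma~\ref{lem:short}, some $(\sigma-\eta/2)$-path of length at most $N-1$ therefore leads from $x$ to a point $u\in D$. If $u\in T$, append $g(u)$ to it. Call the resulting path $u_0,\dots,u_l$, where $l\le N$.

Put $r=\eta/(2(L+1))$. At least a fraction $\kappa$ of $B(u_l,r)$ lies in $D$. This follows from the trap property if $u\in T$, and from Assumption~\ref{ass} otherwise.

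If $k<l$ and $x'\in B(u_k,r)\cap\CC$, then $B(u_{k+1},r)\subseteq B(g(x'),\sigma)$, because $r+(\sigma-\eta/2)+Lr=\sigma$. So from $x'$ the system enters $B(u_{k+1},r)$ with probability $(r/\sigma)^n$, and it is then uniform on that ball. States of $B(u_k,r)$ outside $\CC$ are already in $D$. Hence the system enters $D$ within $N$ steps with probability at least $p=\kappa(r/\sigma)^{nN}$. Since $x$ was arbitrary, the Markov property bounds the expected entrance time by $N/p=H$.
\end{proof}

\subsection{A Quantitative Converse Theorem}
\begin{theorem}[Explicit Uniform Discount Factor]\label{thm:upper}
Suppose that Assumption~\ref{ass} holds and $\sigma$ has clearance $\eta$. Let $H$ be given by \eqref{eq:H}, and let $\X_0$ be any subset of $\CC$.
\begin{enumerate}
\item If $\delta\in(0,1)$ and $\PRA\ge\epsilon+\delta$ on $\X_0$, then $(\widetilde V_\gamma,\gamma)$ is a discounted certificate for every $\gamma\in[1-\delta/H,1)$.
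\item $\PRA\ge\epsilon$ on $\X_0$ if and only if there is an auxiliary certificate with $\|w\|_\infty\le H$.
\end{enumerate}
For fixed $n,R,L,\kappa,\sigma$, we have $\log H=O(\eta^{-(n+1)/2}\log\frac1\eta)$ as $\eta\to0$.
\end{theorem}
\begin{proof}
A trajectory that enters $T$ almost surely stays in $T\subseteq\CC$. So on $\{\tau<\infty\}$, the time $\tau$ almost surely equals the entrance time of $D$. By Lemma~\ref{lem:absorb},
\[
U(x):=\E_x[\tau1_{\{\tau<\infty\}}]\le H,\qquad x\in\R^n.
\]

1) The function $\widetilde V_\gamma$ equals $1$ on $\X_r$ and $0$ outside $\X$. By the Markov property, it satisfies \eqref{eq:disc} with equality. From $1-\gamma^k\le k(1-\gamma)$ we get
\[
\PRA-\widetilde V_\gamma\le(1-\gamma)U\le\delta.
\]
Hence $\widetilde V_\gamma\ge\epsilon$ on $\X_0$.

2) Sufficiency follows from Lemma~\ref{lem:cost}. For necessity, the Markov property gives, for $x\in\CC$,
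\[
\PRA(x)=\E_\theta[\PRA(f(x,\theta))],\qquad U(x)=\PRA(x)+\E_\theta[U(f(x,\theta))].
\]
Thus $v=\PRA$ and $w=-U$ satisfy \eqref{eq:bd} and \eqref{eq:aux}.

The order of $\log H$ is read off from \eqref{eq:H}.
\end{proof}

\begin{remark}
Once a clearance is known, infeasibility is conclusive: if no function $v$ satisfies \eqref{eq:bd} and \eqref{eq:disc} at $\gamma=1-\delta/H$, then some initial state has $\PRA<\epsilon+\delta$. This concerns all bounded Borel $v$, and not a fixed polynomial degree. Theorem~\ref{thm:upper} and Corollary~\ref{cor:undec} together show that no total computable function of $j$ gives a positive rational clearance for every drift $g_j$.
\end{remark}

\section{An Extremal Example}\label{sec:lower}
We now show that both the exponent $(n+1)/2$ and the logarithmic factor in Theorem~\ref{thm:upper} are needed. The system below has to climb about $1/\eta$ levels. On each level it has to visit about $\eta^{-(n-1)/2}$ sites in order, and each step of progress requires a disturbance of probability $O(\eta)$.

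\begin{theorem}[Sharpness]\label{thm:lower}
Let $n\ge1$ and $\epsilon\in(0,1)$, and take the data \eqref{eq:std}. There is $c_n>0$ such that, for all sufficiently small $\eta$, some polynomial drift $g$ has the following properties. It is $14$-Lipschitz on $\X$, the amplitude $\sigma=1$ has clearance $\eta$, and $\PRA=1$ on $\X$. Yet every certificate of either kind has a cost $W$ with
\[
\log W\ge c_n\,\eta^{-(n+1)/2}\log\frac1\eta.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the drift.} Write $x=(y,z)\in\R^{n-1}\times\R$. Put $\Delta=8\eta$ and $\rho=8\sqrt\Delta$. The \emph{sites} are the points of $\rho\mathbb Z^{n-1}$ in the cube $Y=[0,1/(4\sqrt n)]^{n-1}$, which has diameter at most $1/4$. Their number is $M\ge(4\sqrt n\rho)^{-(n-1)}$. For $n=1$ there is one site, the single point of $\R^0$.

Order the sites as $p_0,\dots,p_{M-1}$, with indices modulo $M$, so that $|p_{i+1}-p_i|\le2\rho$. To do so, take a snake path through the grid, go out along its odd positions, and return along its even ones. Let $D_i=B(p_i,\rho/4)$. Put $\iota_{M-1}=1$ and $\iota_i=0$ for the other indices.

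Define $S=p_{i+1}$ on $D_i$. For $y\in D_i$ and $y'\in D_l$ with $i\ne l$,
\[
|S(y)-S(y')|\le|p_i-p_l|+4\rho\le5|p_i-p_l|\le10|y-y'|.
\]
By Kirszbraun's extension theorem and projection onto $Y$, the map $S$ extends to a $10$-Lipschitz map $\R^{n-1}\to Y$.

Let $b(y)=-1+(1+\iota_i)(1-4|y-p_i|/\rho)$ on $D_i$, and $b=-1$ elsewhere. Then $b\le b(p_i)=\iota_i$ on $D_i$, and the product $\Delta\cdot b$ is $1$-Lipschitz. Let $\st$ be the continuous staircase that equals $l\Delta$ on $[(l-\frac12)\Delta,l\Delta]$ for each $l\in\mathbb Z$ and is affine in between. It is $2$-Lipschitz, and $\st(z)\le\Delta\lceil z/\Delta\rceil$. With $\hat z=\min\{\max\{z,0\},2\}$, put
\[
\bar g(y,z)=\bigl(S(y),\ \st(\hat z)+\Delta\cdot b(y)-1-\eta\bigr).
\]
This map is $13$-Lipschitz. Mollification followed by polynomial approximation in $C^1$ gives a polynomial map $g$ that is $14$-Lipschitz on $\X$ and satisfies $|g-\bar g|\le\eta$ there. For small $\eta$ we have $|g|\le2$ on $\X$, so no trajectory leaves $\X$.

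\emph{Step 2: there is no $(1-\eta)$-trap.} A $(1-\eta)$-trap that contains $x$ contains every point at distance less than $1-2\eta$ from $\bar g(x)$. In particular, it contains $(p_0,\bar g_z(x))$, whose height is below $3/2$.

Suppose it contains $(p_i,z)$, where $z<3/2$ and $\st(\hat z)\in[l\Delta,(l+1)\Delta)$. Put $z'=(l+\iota_i-\frac12)\Delta$. The distance from $(p_{i+1},z')$ to $\bar g(p_i,z)$ is at most $1+\eta-\Delta/2=1-3\eta$. So the trap contains $(p_{i+1},z')$, and $\st(\widehat{z'})=(l+\iota_i)\Delta$.

Repeating this raises the staircase value by $\Delta$ every $M$ steps. The trap thus contains a point $(p_i,z)$ with $3/2\le z\le2$. Such a point lies in $\X_r$, which is impossible. Hence $\nu(1-\eta)=0$, and $\sigma=1$ has clearance $\eta$. Lemma~\ref{lem:absorb} with $T=\emptyset$ gives $\PRA=1$ on $\X$.

\emph{Step 3: progress is slow.} Let $i(y)=i$ on $D_i$, $0\le i<M$, and $i(y)=0$ elsewhere. We measure progress by
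\[
\Phi(y,z)=M\lceil z/\Delta\rceil+i(y),\qquad \Psi=\max\{\Phi,M\}.
\]
Fix $x=(y,z)\in\X$ and let $l=\lceil\hat z/\Delta\rceil$. Then $Ml+i(y)\le\Psi(x)$.

Let $x'=(y',z')=g(x)+\theta$ and $\vartheta=x'-\bar g(x)$. Since $|\vartheta|\le1+\eta$, we have $|\vartheta_y|^2\le4(1+\eta-\vartheta_z)$. Also $\vartheta_z\le\theta_z+\eta$. Therefore
\begin{equation}\label{eq:loss}
z'\le(l+b(y))\Delta-\max\bigl\{\tfrac14|y'-S(y)|^2,\ 1-\theta_z\bigr\}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $y$ lies in no $D_i$, then $z'\le(l-1)\Delta$, so $\Phi(x')<Ml$.
\item If $y\in D_i$ and $y'\in D_{i+1}$, then $z'\le(l+\iota_i)\Delta$, so $\Phi(x')\le Ml+i+1$.
\item If $y\in D_i$ and $y'\notin D_{i+1}$, then $|y'-S(y)|\ge2\sqrt\Delta$. Hence $z'\le(l+\iota_i-1)\Delta$, and $\Phi(x')\le M(l+\iota_i)-1\le Ml+i$.
\end{itemize}
In all cases $\Psi(x')\le\Psi(x)+1$. If moreover $\theta_z\le1-3\Delta$, then \eqref{eq:loss} gives $z'\le(l-2)\Delta$, and so $\Psi(x')\le\max\{\Psi(x)-1,M\}$.

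\emph{Step 4: the cost.} The coordinate $\theta_z$ has a bounded density. Thus $\PP(\theta_z>1-3\Delta)\le q:=A_n\Delta$, with $A_n$ depending only on $n$. Take $\eta$ so small that $q\le1/16$ and $\Delta\le1/8$. By Step 3, the variables $Z_k=q^{-\Psi(x_k)/2}$ satisfy
\[
\E[Z_{k+1}\mid x_k]\le2\sqrt q\,Z_k+q^{-M/2}\le\tfrac12Z_k+q^{-M/2}.
\]
On $\X_0$ we have $M\le\Psi\le\Psi_0:=M(\frac1{2\Delta}+2)$. By induction, $\E_x[Z_k]\le2q^{-\Psi_0/2}$ for all $k$ and all $x\in\X_0$. On $\X_r$ we have $\Psi\ge M/\Delta\ge\Psi_0+M/(4\Delta)$. Markov's inequality and a union bound now give
\[
\PP_x(\tau\le k)\le2k\xi,\qquad \xi:=q^{M/(8\Delta)}.
\]
Apply Lemma~\ref{lem:cost} with $k=\lfloor2W/\epsilon\rfloor+1$. It yields $\epsilon/2\le2\xi(2W/\epsilon+1)$, that is,
\[
W\ge\frac{\epsilon^2}{8\xi}-\frac\epsilon2.
\]
Finally, $M/\Delta$ is at least $\eta^{-(n+1)/2}$ times a positive constant depending only on $n$, and $\log\frac1q\ge\frac12\log\frac1\eta$ for small $\eta$. The stated bound follows.
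\end{proof}

\section{Conclusion}
In dimension at least four, the common discount factor of \cite{xueong} cannot be bounded away from one by any computable function of the data. This holds even for polynomial contractions with full-dimensional uniform noise, and passing to the auxiliary-function condition does not remove the obstacle. Under Assumption~\ref{ass}, the clearance $\eta$ supplies the missing information. For the data \eqref{eq:std}, a fixed margin and a fixed Lipschitz bound $L\ge14$, the worst-case logarithm of the least cost has order exactly $\eta^{-(n+1)/2}\log\frac1\eta$.

Our results do not determine the smallest dimension in which undecidability occurs, or the worst-case dependence on $\eta$ for polynomial drifts of a fixed degree.

\end{document}
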